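# The Worst-Case Likelihood Cost of Selectivity in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Selectivity gives sum-product networks (SPNs) closed-form maximum likelihood parameters. We show that in the worst case it costs almost all of the attainable likelihood. For every ε > 0 and infinitely many n, we construct an SPN of polynomial size over n binary variables whose entropy is n^{1−Ω(1)} bits. On its samples, every selective SPN of size at most 2^{n^{1−ε}} has log-loss at least n − o(n), essentially that of the uniform distribution. The bound survives smoothing and mixing 2^{n^{Ω(1)}} selective networks. Earlier separations concerned exact representation or constant approximation error. We also obtain gaps of n − o(n) bits, against the same size bound, between selective and regular selective SPNs, and between regular selective SPNs and regular selective trees. All implied constants depend on ε.

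## 1. Introduction

Tractable probabilistic models obtain efficient algorithms by restricting structure, and each restriction may lose accuracy. Peharz et al. (2014) studied *selective* sum-product networks, in which at most one child of a sum node is non-zero on any input. They derived maximum likelihood weights in closed form and learned structures by trading log-likelihood against network size. Their search used two further restrictions: every sum node tests a single variable (*regular* selectivity), and the network is a tree. The resulting models were competitive with unrestricted SPNs. Removing the two further restrictions was left as future work.

How much likelihood can these three restrictions cost? Known lower bounds leave this open. Selectivity can require exponential size for exact representation (Bova et al., 2016), and for approximation within a small constant in total variation (Leland & Choi, 2025). A constant error in total variation, however, guarantees only a constant number of lost bits per sample. The loss per variable could still vanish.

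For familiar latent variable models it does. Take a hidden Markov model with h states and binary outputs, and cut it into independent windows of m symbols. Each cut loses at most log h bits, and the result is a regular selective tree of size O(n2^m). One might hope that every SPN can be made selective at a similarly small price.

We prove that this fails almost as badly as possible. The uniform distribution spends n bits on a sample of n binary variables, and a selective tree of size O(2^n) represents any distribution. We give a polynomial-size SPN that spends n^{1−δ} bits on its own samples, while all selective SPNs of size up to 2^{n^{1−ε}} spend at least n − 2n^{1−δ}. Here ε > 0 is arbitrary, and δ and the polynomial depend on it. Regularity and tree shape can each cost n − o(n) bits as well. These are worst-case results for explicit distributions and networks with non-negative weights.

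Section 2 recalls SPNs. Section 3 treats selectivity, section 4 treats the two further restrictions, and section 5 concludes. Proofs are collected in the appendix. All variables are binary, logarithms are to base 2, and U is the uniform distribution. The *log-loss* of a model Q on data from P is

$$L(P,Q)=-\mathbb E_{\mathbf x\sim P}\log Q(\mathbf x).$$

Its minimum over all Q is the entropy H(P).

## 2. Sum-Product Networks

An SPN (Poon & Domingos, 2011) is a rooted acyclic graph. Its leaves are distributions over single variables, and its inner nodes are products or convex combinations of their children. The *scope* of a node is the set of variables below it. All SPNs here are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). The *size* is the number of edges, which is within a constant factor of the inference cost used by Peharz et al. (2014). We identify an SPN with its distribution.

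A *calculation tree* is obtained by starting at the root and keeping one child of every sum node reached and all children of every product node reached. Its value at **x** is the product of its weights and leaf values. The SPN computes the sum of these values.

**Definition 1.** An SPN is *selective* if, for every input and every choice of weights, each sum node has at most one non-zero child. Its *ambiguity* is the largest number of calculation trees that are non-zero on a common input.

A selective SPN has ambiguity 1, and a mixture of a selective SPNs has ambiguity at most a.

**Definition 2** (Peharz et al., 2014). An SPN is *regular selective* if

1. distinct leaves of the same variable have disjoint supports, and
2. every sum node *tests* some variable X: its children reach disjoint sets of leaves of X, and equal sets of leaves of every other variable.

A *sum-product tree* (SPT) is an SPN whose inner nodes have at most one parent.

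A non-negative function is an *m-product* if it has the form $\prod_i\varphi_i(\mathbf x_{A_i})$, where $\varphi_i\ge0$ and the *parts* $A_i$ partition the variables into sets of size at most m. The next lemma is a many-part version of a standard decomposition (Raz & Yehudayoff, 2011; Martens & Medabalimi, 2014).

**Lemma 1.** *Let m ≥ 4 and k = ⌊2n/m⌋ + 1. An SPN of size S and ambiguity a over n variables is a sum of at most $(3S)^k$ m-products, each with at most k parts. At most a of them are non-zero on any input.*

## 3. The Cost of Selectivity

**Theorem 1.** *For every ε ∈ (0,1) there are δ, c > 0 such that the following holds for infinitely many n. There is a strictly positive distribution P on $\{0,1\}^n$, computed by an SPT of depth five and size at most $n^c$, with $H(P)\le n^{1-\delta}$. Every SPN Q of size at most $2^{n^{1-\varepsilon}}$ and ambiguity at most a satisfies*

$$\Pr_{\mathbf x\sim P}\big[\,Q(\mathbf x)\ge 2^{-n+n^{1-\delta}}\,\big]\le a\,2^{-n^{\delta}}. \tag{1}$$

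No assumption is made on the support of Q, so smoothing does not help.

**Corollary 1.** *Let P and Q be as in Theorem 1, with $a\le 2^{n^\delta/2}$ and n large. Let Q′ be Q or any mixture of Q with U. Then $L(P,Q')\ge n-2n^{1-\delta}$, and the total variation distance between P and Q′ is 1 − o(1).*

Every variable is unbiased under P. The product of marginals, from which the search of Peharz et al. (2014) starts, therefore has log-loss n. No selective network within the size bound improves on it by more than o(1) bits per variable.

The entropy in Theorem 1 cannot be much smaller. For any P of entropy H, the points of probability at least $4^{-H}$ carry at least half of the mass. The uniform distribution on them is a selective SPN of size at most $(n+1)4^H$.

### 3.1. Hidden Partitions

Fix ε, and put d = ⌈16/ε⌉, r = 4d and δ = 1/(2d). Let q be a sufficiently large power of two, and put

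$$p=q^{d-4},\qquad m=p/q,\qquad K=p/q^5. \tag{2}$$

Constants in O(·) may depend on ε.

Let b be a power of two with 2 ≤ b ≤ q. A *segment* consists of ℓ = bp variables indexed by pairs (i, y). Here y ranges over the field $\mathbb F_p$ and i over b fixed elements of it. A *seed* is a polynomial v over $\mathbb F_p$ of degree less than r with v(0) = 0. There are $p^{r-1}$ seeds. Each partitions the segment into p *blocks*

$$B_{v,\tau}=\{(i,\,v(i)+\tau)\}_i,\qquad \tau\in\mathbb F_p .$$

This is the polynomial design of Nisan & Wigderson (1994). By interpolation,

$$\text{any } r \text{ distinct variables share a block for at most one seed.} \tag{3}$$

Let D be the following distribution on $\{0,1\}^b$. Evaluate a uniformly random polynomial of degree less than $2r^2$ at all points of $\mathbb F_b$, and keep the first bit of each value. Any $2r^2$ bits are jointly uniform under D, and D has at most $b^{2r^2}$ support points.

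Let $C_v$ fill the blocks of v with independent samples of D. Let $P_v$ be $C_v$ followed by noise, which independently replaces each bit by a fresh uniform bit with probability 1/q. Then

$$H(P_v)=O\big(p\log b+\ell\,(\log q)/q\big). \tag{4}$$

**Definition 3.** A seed is *aligned* with a partition of the variables if one of its blocks has r variables in a common part.

The main technical step shows that m-products do not lose mass when U is replaced by $P_v$ for a random seed, even if aligned seeds are discarded.

**Lemma 2.** *Let φ be an m-product on a segment, with values in [0,1]. For a uniformly random seed v,*

$$\mathbb E_v\Big[\mathbb 1(v\text{ is not aligned with the parts of }\varphi)\;\mathbb E_{P_v}\varphi\Big]\ \ge\ \Big(1-\frac1p\Big)\mathbb E_U\varphi-2^{-K}.$$

The additive error is exponentially small although there are only polynomially many seeds. This lets us sum the inequality over all terms in Lemma 1.

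### 3.2. The Hard Distribution

Take b = q and $t=q^3$ disjoint segments, so that $n=t\ell=q^d$. Under P the segments are independent. Each is *erased* with probability 1/q and is then uniform. Otherwise it is drawn from $P_v$ for its own uniformly random seed v.

The reason for the lower bound is as follows. To assign high probability to a sample, a term of Lemma 1 must be aligned with the seeds of many segments. By Lemma 2, the term retains its mass when the erased segments are refilled using fresh seeds. Terms serving different erasure patterns therefore all compete for the same fully seeded inputs, and selectivity makes their supports disjoint. In effect the network must choose which segments to model before learning which are erased, and it almost always chooses an erased one.

The closest earlier result is that of Leland & Choi (2025), who prove an exponential lower bound for approximating a small SPN by a selective one within a small constant in total variation. It builds on the exact separation of Bova et al. (2016). Approximate compilation of Boolean functions was studied by de Colnet & Mengel (2020). A recent preprint (arXiv:2612.32138) shows that complementing a deterministic decomposable circuit can require exponential size. Theorem 1 differs from these results in giving a nearly maximal likelihood gap together with a nearly maximal size bound.

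Several ingredients have precedents. Lemma 2 has the form of a corruption bound (Razborov, 1992). Bounded independence plus noise was used against products by Haramaty et al. (2018), and against read-once programs by Forbes & Kelley (2018). Our blocks have only constant independence. We compensate with a blockwise replacement argument controlled by influences, in the spirit of Mossel (2010), combined with a change of measure and a stopping rule. The influence estimate uses entropies of random subsets of coordinates, as in Samorodnitsky (2016).

## 4. Regular Selectivity and Sum-Product Trees

The other two restrictions can each be about as expensive as selectivity.

**Theorem 2.** *For every ε ∈ (0,1) there are δ, c > 0 such that each of the following holds for infinitely many n.*

*(a) There is a regular selective SPN P of size at most $n^c$, with H(P) = o(n), such that $L(P,Q)\ge n-n^{1-\delta}$ for every regular selective SPT Q of size at most $2^{n^{1-\varepsilon}}$.*

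*(b) There is a selective SPN P of size at most $n^c$, with H(P) = o(n), such that $L(P,Q)\ge n-n^{1-\delta}$ for every regular selective SPN Q of size at most $2^{n^{1-\varepsilon}}$.*

We use one segment and add a short header from which only the stronger class can read the seed.

A *program* is a branching program in which no path queries a variable twice and whose sinks carry values in [0,1]. Decision trees are special cases. The connection between such programs and networks that test single variables is known from Beame et al. (2013). We need the following form of it.

**Lemma 3.** *For every regular selective SPN Q of size S there are programs $T_1,\dots,T_n$ of size O(S) with $\mathbb E_UT_j=1/2$ and $Q\le\prod_jT_j$. If Q is an SPT, they are decision trees.*

Let N be a prime with p/q ≤ N ≤ 2p/q. The *weighted sum function* (Savický & Žák, 2000) on bits $(h_j)_{j\in\mathbb Z_N}$ is $h_{\sigma(\mathbf h)}$, where $\sigma(\mathbf h)=\sum_jjh_j \bmod N$.

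**Lemma 4.** *Let T be a program of size $O(2^{p/q^{11}})$ on N bits. Suppose that F is the weighted sum function, or that F is parity and T is a decision tree. Then $|\mathbb E_U[(-1)^FT]|=O(1/q)$.*

## 5. Conclusion

Regular selective trees, regular selective SPNs, selective SPNs and general SPNs form a hierarchy in which every step can be worth n − o(n) bits per sample. This holds even when the stronger model has polynomial size and the weaker one has size $2^{n^{1-\varepsilon}}$. The empirical competitiveness of selective models must therefore reflect the data or the learning algorithms, since no general approximation theorem can account for it.

Our distributions have polynomial size with a large exponent, and we make no claim that they resemble practical data. They rely on a decomposition of the variables that changes with a hidden cause. It remains to find out how much of this effect occurs in practice.

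## Proofs

### Proof of Lemma 1

Replace large sums and products by chains, so that every node has at most two children. This preserves calculation trees and their values, and leaves at most 3S nodes.

Process a calculation tree from the leaves upwards. A leaf has count 1. The count of an inner node is the sum of the counts of its unmarked children. Mark a node if its count is at least m/2 or if it is the root. Cutting above the marked nodes splits the tree into pieces. Every piece contains at most m variables, and every piece except the top one contains at least m/2. So there are at most k pieces.

Group the trees by their set of marked nodes. There are at most $(3S)^k$ groups. Marked nodes other than the root have distinct scopes, and inclusion of scopes gives their ancestor relation. Hence the marked set determines the variables of each piece and the marked nodes directly below it.

Whether a piece obeys the marking rule depends on that piece alone. A group therefore consists of all combinations of admissible pieces, and the sum of its values is an m-product. A group that is non-zero at **x** contains a tree that is non-zero at **x**, which gives the last claim. □

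### Proof of Lemma 2

We may assume $\mathbb E_U\varphi\ge2^{-K}$. Let **X** have density $\varphi/\mathbb E_U\varphi$ with respect to U. Then $H(\mathbf X)\ge\ell-K$. Let **Y** be **X** after the noise of section 3.1, and let g be its density. The function g is strictly positive, and the parts $\mathbf Y_{A_i}$ are independent. Since the noise is symmetric,

$$\mathbb E_{P_v}\varphi=\mathbb E_U\varphi\cdot\mathbb E_{C_v}g. \tag{5}$$

*Step 1: influences.* For each variable j put

$$\alpha_j=\mathbb E\,\big|\mathbb E[(-1)^{Y_j}\mid\text{all other bits of }\mathbf Y]\big|.$$

Let $J_\lambda$ contain each variable independently with probability λ, and put

$$\Delta_j(\lambda)=1-\mathbb E_{J_\lambda}H(X_j\mid\mathbf X_{J_\lambda\setminus\{j\}}).$$

This function is non-negative and non-decreasing. Order the variables by independent uniform times in [0,1]. The chain rule gives

$$\sum_j\int_0^1\Delta_j(\lambda)\,d\lambda=\ell-H(\mathbf X)\le K.$$

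Hence $\sum_j\Delta_j(1-1/q)\le qK$.

Revealing which of the other bits were replaced by noise can only increase $\alpha_j$. Pinsker's and Jensen's inequalities then give $\alpha_j^2\le2\Delta_j(1-1/q)$. By Cauchy–Schwarz, (2) and ℓ ≤ qp,

$$\sum_j\alpha_j\le\sqrt{2\ell qK}\le p/q. \tag{6}$$

The numbers $\alpha_j$ do not depend on the seed.

*Step 2: one block.* Fix a seed v that is not aligned, and number its blocks $B_1,\dots,B_p$. Let $1+u_{i,\tau}$ be the conditional density, with respect to the uniform distribution, of the bits of **Y** in $A_i\cap B_\tau$ given the bits of $A_i$ in earlier blocks. Then

$$g=\prod_\tau\prod_i(1+u_{i,\tau}),$$

and $u_{i,\tau}$ has mean zero over uniform values of the current bits.

Let $\beta_{i,\tau}$ be the maximum of $|u_{i,\tau}|$ over the current bits. It is a function of the earlier bits of $A_i$. Since $|A_i\cap B_\tau|<r$, we have $\beta_{i,\tau}\le2^r$.

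The Fourier coefficients of $u_{i,\tau}$ are conditional expectations of non-empty parities of the current bits. If a parity involves j, its conditional expectation has expected absolute value at most $\alpha_j$, as one sees by first conditioning on all bits except j. Writing $\mathbb E_g$ for expectation over **Y**, we obtain

$$\mathbb E_g\beta_{i,\tau}\le2^r\sum_{j\in A_i\cap B_\tau}\alpha_j. \tag{7}$$

Put

$$e_\tau=\sum_{|I|=r}\ \prod_{i\in I}\beta_{i,\tau},\qquad C=\exp\big(r(2^r+2)\big),$$

where I ranges over sets of parts. Fix the earlier blocks and suppose $e_\tau\le1$. We claim that for every set I of at most r parts,

$$\Big|\,\mathbb E_D\Big[\prod_{i\notin I}(1+u_{i,\tau})\ \Big|\ \text{current bits of the parts in }I\Big]-1\Big|\le Ce_\tau. \tag{8}$$

To see this, expand the product. The current bits of any 2r parts are jointly uniform under D, so all terms with between 1 and r − 1 factors $u_{i,\tau}$ have conditional expectation zero. The terms with at least r factors have total absolute value at most $e_\tau\prod_i(1+\beta_{i,\tau})$.

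Finally, $\sum_i\beta_{i,\tau}\le r(2^r+2)$. Otherwise we could greedily form r disjoint groups of parts whose β-sums are each at least 2, and this would give $e_\tau\ge2^r$. So $\prod_i(1+\beta_{i,\tau})\le C$, proving (8).

*Step 3: change of measure.* Let

$$Z_\tau=\mathbb E_D\prod_i(1+u_{i,\tau})>0.$$

Both $Z_\tau$ and $e_\tau$ are determined by the blocks before τ. Define a distribution ν by drawing the blocks in order, with block τ drawn from D reweighted by $\prod_i(1+u_{i,\tau})/Z_\tau$. Then

$$\mathbb E_{C_v}g=\mathbb E_\nu\prod_\tau Z_\tau. \tag{9}$$

Let $\theta=p^{-3/2}$. For large q we have Cθ ≤ 1/4. Let $G_\tau$ be the event $e_1+\dots+e_\tau\le\theta$, with $G_0$ the sure event.

On $G_\tau$, inequality (8) with I empty gives $|Z_\tau-1|\le Ce_\tau$. For a set I of r parts, it then shows that the conditional density under ν of their bits in block τ, given all earlier blocks, is at most

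$$\frac{1+Ce_\tau}{1-Ce_\tau}\prod_{i\in I}(1+u_{i,\tau})\ \le\ \exp(3Ce_\tau)\prod_{i\in I}(1+u_{i,\tau}). \tag{10}$$

*Step 4: the event $G_p$ is likely.* Fix τ and a set I of r parts. For 0 ≤ s < τ let

$$M_s=\mathbb E_g\Big[\prod_{i\in I}\beta_{i,\tau}\ \Big|\ \text{blocks }1,\dots,s\Big].$$

The parts are independent under g. So $M_s$ depends only on bits of the parts in I, and $M_0=\prod_{i\in I}\mathbb E_g\beta_{i,\tau}$. By (10), the sequence

$$\mathbb 1(G_s)\,\exp\big(-3C(e_1+\dots+e_s)\big)\,M_s$$

is a supermartingale under ν. Taking s = τ − 1 and using exp(3Cθ) ≤ 3 gives

$$\mathbb E_\nu\Big[\mathbb 1(G_{\tau-1})\prod_{i\in I}\beta_{i,\tau}\Big]\le3\prod_{i\in I}\mathbb E_g\beta_{i,\tau}. \tag{11}$$

If $G_p$ fails, then $\sum_\tau\mathbb 1(G_{\tau-1})e_\tau>\theta$. Markov's inequality, (11) and (7) yield

$$\nu(G_p\text{ fails})\le\frac{3\cdot2^{r^2}W_v}{\theta},\qquad W_v=\sum_\tau\ \sum_{J\subseteq B_\tau,\,|J|=r}\ \prod_{j\in J}\alpha_j.$$

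On $G_p$ we have $\prod_\tau Z_\tau\ge1-C\theta$, and elsewhere the product is positive. By (9),

$$\mathbb E_{C_v}g\ge1-C\theta-3\cdot2^{r^2}W_v/\theta. \tag{12}$$

*Step 5: averaging over seeds.* The choice of r gives $q^{r-1}\ge p^4$. By (3) and (6),

$$\mathbb E_vW_v\le\frac{(p/q)^r}{p^{r-1}}\le p^{-3}.$$

At most $\ell m^{r-1}$ sets of r variables lie within a single part. By (3), the fraction of aligned seeds is at most $\ell(m/p)^{r-1}\le p^{-2}$. Averaging (12) therefore gives

$$\mathbb E_v\big[\mathbb 1(v\text{ not aligned})\,\mathbb E_{C_v}g\big]\ge1-O(p^{-3/2})\ge1-1/p.$$

Together with (5), this proves the lemma. □

### Proof of Theorem 1

Let P be the distribution of section 3.2. It is strictly positive because of the noise. It is computed by five layers:

- a product over segments;
- a sum over the seeds and the erased case;
- a product over blocks;
- a sum over the support of D;
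- a product of Bernoulli leaves.

This is an SPT of size $O(t\,p^{r}b^{2r^2+1})=n^{O(1)}$. The choice of seed or erasure costs O(log p) bits per segment, and erased segments contain n/q variables in expectation. With (4),

$$H(P)=O\big(n(\log q)/q\big)\le n/\sqrt q=n^{1-\delta}.$$

Let Q have ambiguity at most a and size $S\le2^{n^{1-\varepsilon}}\le2^{p/q^{11}}$. Put Γ = 2n/q, and call **x** *high* if $Q(\mathbf x)\ge2^{-n+\Gamma}$. We show that

$$P(\mathbf x\text{ is high})\le3a\,e^{-q}, \tag{13}$$

which implies (1).

*Step 1: covering the high points.* Apply Lemma 1, with $k\le3q^5$. By (2), for large q,

$$\big(3S(n+1)\big)^k\le2^{K/2}.$$

Write each non-zero term as $\lambda\prod_i\varphi_i$ with $\max\varphi_i=1$. Then λ ≤ 1, because Q ≤ 1.

At a high point some term is at least $2^{-n+\Gamma-K/2}\ge2^{-n}$. Each factor of that term lies in one of the intervals $(2^{-s-1},2^{-s}]$ with 0 ≤ s ≤ n. Call the set of inputs on which all factors of this term lie in these same intervals a *cell*. We index cells by their term and intervals. They have the following properties.

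1. There are at most $2^{K/2}$ cells, and they cover the high points.
2. Each cell is a Cartesian product over at most k parts of size at most m.
3. Each input lies in at most a cells, since the cells of one term are disjoint subsets of its support.
4. Each cell R has $U(R)\le2^{-\Gamma+K/2+k}$, since $Q\ge2^{-n+\Gamma-K/2-k}$ on R.

*Step 2: a likely cell is aligned with many seeds.* Let **w** be a vector of t independent uniform seeds. Let E be the independent random set of erased segments. Let **v** be **w** with its entries in E erased. Write $P_{\mathbf w}$ and $P_{\mathbf v}$ for the corresponding product distributions over segments, so that $P=\mathbb E\,P_{\mathbf v}$.

For a cell R, let Al(R, **v**) be the set of non-erased segments whose seed is aligned with the parts of R. Define Al(R, **w**) in the same way. We claim that

$$|\mathrm{Al}(R,\mathbf v)|\le q^2\quad\Longrightarrow\quad P_{\mathbf v}(R)<2^{-K}. \tag{14}$$

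Suppose instead that $P_{\mathbf v}(R)\ge2^{-K}$. The aligned segments contain at most $q^2\ell=n/q$ variables. Fix their values so that the conditional probability of R is at least $2^{-K}$. The resulting section of R is a product $\prod_iR_i$.

In the remaining segments, the bits of any single part are jointly uniform: erased segments are uniform, and in the others the part has fewer than r bits in each block. Thus each $R_i$ has uniform density at least $2^{-K}$. It follows that

$$U(R)\ge2^{-n/q-kK}.$$

Since kK ≤ 3p and $n/q=q^3p$, this contradicts property 4. This proves (14).

*Step 3: refilling erased segments.* Fix R and **v**. Apply Lemma 2 to the erased segments one at a time, each time conditioning on the bits of all other segments. The indicator of each section of R is an m-product, and its partition does not depend on the conditioned values. Since $(1-1/p)^t\ge1/2$, we obtain

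$$\mathbb E\Big[\mathbb 1\big(\mathrm{Al}(R,\mathbf w)\cap E=\emptyset\big)\,P_{\mathbf w}(R)\ \Big|\ \mathbf v\Big]\ge\tfrac12P_{\mathbf v}(R)-t2^{-K}. \tag{15}$$

*Step 4: using the ambiguity bound.* Apply (14) to cells with at most $q^2$ aligned segments, and (15) to the others. Since Al(R, **v**) ⊆ Al(R, **w**),

$$P(\mathbf x\text{ is high})\le(2t+1)2^{-K/2}+2\,\mathbb E\sum_RP_{\mathbf w}(R)\,\mathbb 1\Big(|\mathrm{Al}(R,\mathbf w)|>q^2,\ \mathrm{Al}(R,\mathbf w)\cap E=\emptyset\Big).$$

The set E is independent of **w**. For fixed R and **w**, the indicator therefore has expectation at most $(1-1/q)^{q^2}\le e^{-q}$. By property 3, $\sum_RP_{\mathbf w}(R)\le a$. The first summand is at most $e^{-q}$ for large q. This proves (13). □

### Proof of Corollary 1

Outside the event in (1) we have $Q'(\mathbf x)<2^{-n+n^{1-\delta}}$, and Q′ ≤ 1 everywhere. Hence

$$L(P,Q')\ge\big(1-2^{-n^\delta/2}\big)\big(n-n^{1-\delta}\big)\ge n-2n^{1-\delta}.$$

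The set $\{\mathbf x:P(\mathbf x)\ge2^{-n/2}\}$ has at most $2^{n/2}$ points. By Markov's inequality its P-probability is 1 − o(1). Remove the event in (1) from it. The remaining set has probability 1 − o(1) under P and o(1) under Q′. □

### Proof of Lemma 3

Since variables are binary, a sum node has at most two children. If it has two and tests X, each child reaches exactly one of the two indicators of X. Consequently, no sum node with two children below it tests X again.

The program $T_j$ walks down from the root as follows.

- At a product node, it moves to the child whose scope contains $X_j$.
- At a sum node with one child, it moves to that child.
- At a sum node with two children that tests $X_i\ne X_j$, it queries $x_i$ and moves to the matching child.
- At a sum node with two children that tests $X_j$, it queries $x_j$ and outputs the matching weight.
- At a leaf, it queries $x_j$ and outputs the value of the leaf.

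No variable is queried twice, and the program is a decision tree if Q is an SPT. The outputs for the two values of $x_j$ sum to 1, so $\mathbb E_UT_j=1/2$.

If Q(**x**) > 0, all walks stay in the unique non-zero calculation tree. Their outputs are distinct factors of its value, and all other factors are at most 1. Hence $Q(\mathbf x)\le\prod_jT_j(\mathbf x)$. □

In the next two proofs we use a standard normalization. A program is *uniform* if all paths to a node have queried the same variables, and all complete paths query every variable. Inserting dummy queries makes a program on at most n variables uniform and multiplies its size by O(n).

### Proof of Lemma 4

Let F be parity and T a decision tree. Leaves of depth less than N contribute nothing to $\mathbb E_U[(-1)^FT]$. Every other leaf contributes at most $2^{-N}$ in absolute value. Since N ≥ p/q, the claim follows.

Now let F be the weighted sum function, and make T uniform. Stop the computation when m′ = ⌈N/q⌉ variables remain unread. Let Ξ record the current node and the contribution of the bits already read to σ. Then $H(\Xi)\le2p/q^{11}$ for large q. Given Ξ, the unread bits **z** are uniform and independent of the bits already read. Both T and σ are then functions of **z**.

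We first check that σ is nearly uniform given Ξ. Its Fourier coefficient at ξ ≠ 0 has modulus

$$\prod_{j\text{ unread}}|\cos(\pi\xi j/N)|.$$

The m′ residues ξj are distinct, so at least half of them have distance at least m′/5 from 0 modulo N. The modulus is therefore $\exp(-\Omega(m'^3/N^2))=\exp(-\Omega(N/q^3))$. In particular, σ is within 1/q of uniform in total variation.

For a bit j already read, let $b_j=\mathbb E[(-1)^{h_j}\mid\Xi]$. Given a value of Ξ that has probability π, the bits already read are uniform on a set of density π. Subadditivity of entropy and Pinsker's inequality give $\sum_jb_j^2\le2\log(1/\pi)$. Hence $\mathbb E\sum_jb_j^2\le2H(\Xi)$.

Condition on Ξ and **z**. If σ points to a bit already read, the conditional expectation of $(-1)^FT$ has absolute value at most $|b_\sigma|$. Otherwise it has absolute value at most 1. By Cauchy–Schwarz,

$$|\mathbb E_U[(-1)^FT]|\le\frac1q+\frac{m'}N+\sqrt{\frac{2H(\Xi)}N}=O(1/q).\qquad\square$$

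### Proof of Theorem 2

*Construction.* Let b be the power of two in (½ log p, log p]. Identify seeds with strings of κ = (r − 1) log p bits. Let F be parity in case (a) and the weighted sum function in case (b).

Draw independent uniform header strings $\mathbf h_1,\dots,\mathbf h_\kappa\in\{0,1\}^N$. Then draw one segment from $P_v$, where

$$v=\big(F(\mathbf h_1),\dots,F(\mathbf h_\kappa)\big).$$

This defines P on n = ℓ + κN = Θ(p log p) variables. By (4), its entropy is O(n log log n / log n) = o(n).

*Upper bounds.* A complete decision tree over a block has $2^b\le p$ leaves. So each $P_v$ is a regular selective SPT of polynomial size.

In case (a), read the header in a fixed order, remembering the completed parities and the current partial parity. Each such state is a sum node with weights 1/2. Each of its two children is the product of an indicator and the next state. The final states are the networks $P_v$. This SPN is regular selective and has $O(\kappa N2^\kappa)=n^{O(1)}$ states.

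In case (b), each set $\{\mathbf h:\sigma(\mathbf h)=s,\ h_s=y\}$ is recognized by reading **h** in order and keeping the partial sum. After branches that cannot accept are deleted, this gives a selective SPN of size $O(N^2)$ for the uniform distribution on that set. These sets are disjoint for different s, so a selective sum over s gives the uniform distribution on $F^{-1}(y)$. Finally, P is a sum over v of the product of $P_v$ with the uniform distributions on the sets $F^{-1}(v_i)$. This sum is selective because the header determines v.

*Lower bounds.* Since $n\le q^d$, the network Q has size at most $2^{p/q^{11}}$. Let T be one of the programs supplied by Lemma 3. We show that

$$\mathbb E_PT\le\tfrac12+O(\kappa/q). \tag{16}$$

Replace the seed bits $F(\mathbf h_i)$ by independent fair bits, one at a time. Consider step i, with the other header strings and seed bits fixed. Let $T^y(\mathbf h_i)$ be the expectation of T over the segment when the i-th seed bit is y. The replacement changes the expectation of T by

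$$\tfrac12\big|\mathbb E_U[(-1)^F(T^0-T^1)]\big|$$

in absolute value. Each $T^y$ is an average of restrictions of T, so Lemma 4 bounds the change by O(1/q). After κ steps the seed is uniform and independent of the header.

Now fix the header and make the restricted program uniform. Cut its paths after every m queries, and group inputs by the ℓ/m = bq nodes reached at the cuts. This writes 1 − T as a sum of m-products with values in [0,1]. Their number is at most $2^{2bq\cdot p/q^{11}}\le2^{K/2}$. Summing Lemma 2 over them gives

$$\mathbb E_v\mathbb E_{P_v}(1-T)\ge\mathbb E_U(1-T)-1/p-2^{-K/2}.$$

Averaging over the header proves (16).

Finally, Lemma 3 and the inequality ln z ≤ z − 1 give

$$L(P,Q)\ \ge\ n-\sum_j\mathbb E_P\log(2T_j)\ \ge\ n-\frac2{\ln2}\sum_j\big(\mathbb E_PT_j-\tfrac12\big)\ \ge\ n-O(n\kappa/q).$$

Since κ = O(log q) and $n^\delta\le\sqrt q$, this is at least $n-n^{1-\delta}$ for large q. □
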